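# Sharp Delay Limits for One-Sided Anomaly Detection from a Univariate Summary Statistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A high-dimensional stream is often monitored by mapping each observation to one score, fixed in advance, and raising an alarm when the scores stay high. We ask how much can be gained by optimizing both the score and the stopping rule. We consider independent observations and one-sided rules, whose false alarm guarantee survives a stochastic decrease of the scores. Let $V$ be the best asymptotic ratio of the log false alarm period to Lorden's delay. For any finite class of anomalies with finite divergences, $K^*\le V\le K^*+2+\log(3+2K^*)$, where $K^*$ is the divergence of the least favorable mixture. The logarithm cannot be removed. For Gaussian mean shifts of length at least $\rho$ in dimension $p$, we determine $V$ up to absolute constants:
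$$V\asymp \rho^2-p\log(1+\rho^2/p)+\rho^2p^{-3}\log(ep).$$
As $p\to\infty$, no score improves on the Euclidean norm by more than a factor $1+o(1)$ if $\rho\gg\sqrt{\log p}/p$. A randomized score improves on it by an unbounded factor if $\rho\ll\sqrt{\log p}/p$. For $\sqrt{\log p}/p\ll\rho\ll p^{1/4}$, the detector of Kurt, Yılmaz and Wang, run on the norm with exact p-values and a tuned level, is within a factor of about $1.23$ of every one-sided scheme.

## 1 Introduction

### 1.1 Background

Kurt, Yılmaz and Wang [1] reduce each observation to a nearest neighbor distance or to the length of a principal component residual. They convert this summary statistic to a p-value $u_t$ and accumulate $\log(\alpha/u_t)$ in a cumulative sum (CUSUM). They bound the false alarm period as the nominal dataset grows, and they give no bound on the detection delay.

Two improvements suggest themselves. The summary statistic could be replaced by a better one, such as the output of a trained network. The evidence $\log(\alpha/u_t)$ could be replaced by a rule that learns online which p-values have become too frequent. We bound the combined gain.

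Some restriction is needed, since a measurable bijection from $\mathbb R^p$ to $\mathbb R$ loses no information. We use the principle behind [1]: anomalies are persistent outliers, so only large scores count as evidence. We impose no smoothness or complexity condition on the statistic.

### 1.2 Related Work

Alippi et al. [2] showed that the signal-to-noise ratio of one particular statistic, the Gaussian log-likelihood, decays with the dimension. The closest result covering general statistics is due to Vuursteen et al. [3]. They study fixed-sample Gaussian mean testing from real-valued summaries with a Hölder continuous combining function. Their bounds match up to a logarithmic factor, and they find a regime in which directional statistics beat the norm. Their statistics may vary between samples, so the two models are not nested. We treat sequential detection with one statistic, assume no continuity, and obtain the exact order. Above the transition we also obtain the leading constant.

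For a CUSUM with one fixed evidence function, the role of the least favorable mixture is known [4], [5]. That argument does not cover rules that adapt the evidence function, for example through online calibration of p-values [6]. For such rules we must find a single anomaly that is hard at all thresholds of the score simultaneously.

Lemma 1(a) below is a change-of-measure bound of a known type [7], [8]; see [9] for composite nominal classes. Our use of strong data processing follows work on distributed inference [10]. Lemma 4 adapts Nazarov's proof that a curve whose convex hull contains the unit ball of $\mathbb R^p$ has length at least $cp^{3/2}$ [11, Appendix]. The statistic in Sec. 3.2 is modeled on the cross-polytope example given there.

### 1.3 Contributions

For independent observations, a statistic fixed before monitoring, and one-sided rules, we prove the following.

- For a finite class of anomalies with finite divergences, the best rate exceeds that of the least favorable mixture by at most a logarithmic term. This term is attained up to an additive constant (Theorem 1).
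- For Gaussian mean shifts, we find the best rate up to absolute constants for all $p$ and $\rho$. We also locate the shift size at which the norm stops being asymptotically optimal (Theorem 2).
- We compare the algorithm of [1], with the norm and exact p-values, against this limit when $\rho^4/p$ tends to zero or to infinity (Theorem 3).

### 1.4 Organization

Sec. 2 states the problem and two basic lemmas. Sec. 3 gives the statistics that attain our bounds, Sec. 4 presents the theorems, and Sec. 5 concludes. Proofs are in the appendices.

Logarithms are natural, $D$ is the Kullback–Leibler divergence, and $\|\cdot\|$ is the Euclidean norm. The symbols $c$ and $C$ denote positive absolute constants that may change from line to line.

## 2 Problem Description and Solution Approach

### 2.1 Problem Description

The observations $\mathbf x_t$ are independent. They have law $f_0$ for $t<\tau$ and an unknown law $f\in\mathcal C$ for $t\ge\tau$, where $f\ll f_0$. We write $\mathbb P_0,\mathbb E_0$ for probability and expectation under $f_0$.

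A *scheme* consists of a summary statistic $d_t=d(\mathbf x_t,\xi_t)\in\mathbb R$ and a stopping time $\Gamma$ of the sequence $(d_t)$. Here $d$ is measurable and the $\xi_t$ are i.i.d. auxiliary variables. Both $d$ and $\Gamma$ may depend on $f_0$, on $\mathcal C$, and on the required false alarm period $\beta>1$. We condition on any offline data.

The scheme is *one-sided with period $\beta$* if $\mathbb E[\Gamma]\ge\beta$ whenever the $d_t$ are i.i.d. and stochastically no larger than under $f_0$. In other words, its guarantee holds for conservative p-values as well as exact ones.

Call a rule *monotone* if raising scores never postpones the alarm. By coupling, a monotone rule with $\mathbb E_0[\Gamma]\ge\beta$ is one-sided. This covers both algorithms of [1], with any amount of nominal data. It also covers the nonparametric CUSUM and the online discrepancy test used there as benchmarks.

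We use Lorden's delay in its usual form,
$$J_f=\sup_{\tau\ge1}\operatorname{ess\,sup}\,\mathbb E_{\tau,f}\big[(\Gamma-\tau+1)^+\mid d_1,\dots,d_{\tau-1}\big].$$
Let $J^*(\beta)$ be the infimum of $\sup_{f\in\mathcal C}J_f$ over one-sided schemes with period $\beta$. The *best rate* is
$$V=\limsup_{\beta\to\infty}\frac{\log\beta}{J^*(\beta)}.$$
All our lower bounds on $V$ also hold for the limit inferior.

### 2.2 Solution Approach

Fix a summary statistic. Let $u$ be its right-tail p-value under $f_0$, with ties broken by an independent uniform variable. Then $u$ is uniform under $f_0$, and $d$ is almost surely a nonincreasing function of $u$.

Under $f$, let $u$ have distribution function $G$ and density $g$. Let $\hat G$ be the least concave majorant of $G$ on $[0,1]$, with derivative $\hat g$. Define the *one-sided information*
$$\mathcal I(f)=\int_0^1\hat g\log\hat g.$$

**Lemma 1:** (a) If a scheme is one-sided with period $\beta$, and $J_f$ and $\mathcal I(f)$ are finite, then
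$$\log\beta\le\mathcal I(f)J_f+\log(eJ_f).\tag{1}$$
(b) Let $h$ be integrable, with $\int_0^1h=1$ and $G(a)\le\int_0^ah$ for all $a\in[0,1]$. Then $\int\phi(\hat g)\le\int\phi(h)$ for every convex $\phi$ defined on an interval containing the values of $\hat g$ and $h$.

Part (a) shows that $V\le v$ if every statistic admits some $f\in\mathcal C$ with $\mathcal I(f)\le v$. Part (b) reduces this to finding an upper envelope for $G$. Taking $h=g$ gives $\mathcal I(f)\le D(f\|f_0)$.

For achievability we use a standard bank of CUSUMs.

**Lemma 2:** Let $\ell_1,\dots,\ell_M$ be nondecreasing functions with $\mathbb E_0e^{\ell_k(d)}\le1$. Stop when the CUSUM with increments $\ell_k(d_t)$ reaches $\log(M\beta)$ for some $k$. This scheme is one-sided with period $\beta$. If $0<\mathbb E_f\ell_k(d)<\infty$, then $J_f\le(1+o(1))\log\beta/\mathbb E_f\ell_k(d)$ as $\beta\to\infty$.

*Proof:* See Appendix A for both lemmas.

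## 3 Summary Statistics

In this section $f_0=\mathcal N(\mathbf 0,\mathbf I_p)$ and
$$\mathcal C_\rho=\{f_{\boldsymbol\mu}=\mathcal N(\boldsymbol\mu,\mathbf I_p):\|\boldsymbol\mu\|\ge\rho\}.$$
By whitening, this covers any nonsingular Gaussian nominal law, with $\rho$ measured in Mahalanobis distance. It includes the smart grid model of [1] under a constant injected vector. Put
$$K=\frac12\Big(\rho^2-p\log\big(1+\rho^2/p\big)\Big),\qquad R=\frac{\rho^2\log(ep)}{p^3}.$$
Elementary bounds on the logarithm give
$$\frac{\rho^4}{4(p+\rho^2)}\le K\le\frac{\rho^4}{4p}.\tag{2}$$

### 3.1 The Norm

Take $d=\|\mathbf x\|$ and
$$\ell(d)=\frac{\rho^2d^2}{2(p+\rho^2)}-\frac p2\log(1+\rho^2/p).\tag{3}$$
This is the log-likelihood ratio of $\mathcal N(\mathbf 0,(1+\rho^2/p)\mathbf I_p)$ to $f_0$. Its mean is $K$ when $\|\boldsymbol\mu\|=\rho$. The score increases stochastically with $\|\boldsymbol\mu\|$, so this is the worst case. Lemma 2 gives $V\ge K$.

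### 3.2 The Signed Peak Index

Let $z_p$ satisfy $\mathbb P_0(|x_1|>z_p)=1/(2p)$, so that $z_p\asymp\sqrt{\log(ep)}$. Let $i$ be the index of the coordinate of $\mathbf x$ with the largest modulus. Set
$$Y=\begin{cases}2i-1,&x_i>z_p,\\ 2i,&x_i<-z_p,\\ 0,&\text{otherwise,}\end{cases}\qquad d=\xi\,(Y+1),\tag{4}$$
where $\xi$ is an independent fair sign.

The sign lists the values of $Y$ once in each order. Any change in the law of $Y$ therefore raises some upper tail probability of $d$. Appendix C.1 shows that this statistic attains rate $cR$ when $\rho\le1$.

## 4 Analysis

### 4.1 General Anomaly Classes

The first theorem makes no distributional assumption. Write $\mathrm{MI}$ for mutual information and $H$ for entropy.

**Theorem 1:** (a) Let $\vartheta$ be a random parameter, let $\mathbf x\sim f_\vartheta\ll f_0$, and let $\bar f$ be the marginal law of $\mathbf x$. Suppose that $\bar K=D(\bar f\|f_0)<\infty$. Let $s\in(0,1]$ satisfy $\mathrm{MI}(\vartheta;W)\le sH(W)$ for every discrete, possibly randomized, function $W$ of $\mathbf x$. The value $s=1$ always qualifies. Then every summary statistic satisfies
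$$\mathbb E\,\mathcal I(f_\vartheta)\le\bar K+s\Big[2+\log\Big(1+\frac{2\bar K+2}{s}\Big)\Big].\tag{5}$$
(b) Let $\mathcal C$ be finite, with $D(f\|f_0)<\infty$ for all $f\in\mathcal C$. Let $K^*$ be the minimum of $D(\cdot\|f_0)$ over the convex hull of $\mathcal C$. Then
$$K^*\le V\le K^*+2+\log(3+2K^*).$$
(c) There are finite classes with arbitrarily large $K^*$ for which $V\ge K^*+\log(K^*/2)$.

*Proof:* See Appendix B.

Thus a one-sided scheme gains little from the fact that the same anomaly persists over time. Its rate is close to the rate available when the anomaly is redrawn at every step.

### 4.2 Gaussian Mean Shifts

For weak anomalies, the error term in (5) can exceed the main term. A different argument then gives the exact order.

**Theorem 2:** For the class $\mathcal C_\rho$, with any $p\ge1$ and $\rho>0$,
$$\max\{K,cR\}\le V\le C(K+R).\tag{6}$$
If $R\le K$, then also
$$V\le K\Big[1+Cp^{-1/5}+C(R/K)^{1/6}\Big].\tag{7}$$
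The upper bounds have a finite-$\beta$ form: for every summary statistic, they bound $\mathcal I(f)$ in (1) for some $f\in\mathcal C_\rho$.

As $p\to\infty$, with $\rho$ depending on $p$:

- If $\rho p/\sqrt{\log p}\to\infty$, then $V/K\to1$.
- If $\rho p/\sqrt{\log p}\to0$, then the statistic (4) beats every scheme based on $\|\mathbf x\|$ by an unbounded factor in rate.

*Proof:* See Appendix C.

A detector that keeps the raw observations has the classical rate $\rho^2/2$ [7], [8]. For $\sqrt{\log p}/p\ll\rho\ll\sqrt p$, the best one-sided scheme is therefore slower by the factor $(2+o(1))p/\rho^2$. This holds even when $f_0$ is known exactly, so more nominal data cannot remove the loss.

*Remark 1:* The hard shift in Theorem 2 depends on the statistic. Keeping a random statistic secret does not avoid a dimensional loss. For $\boldsymbol\mu\sim\mathcal N(\mathbf 0,p^{-1}\mathbf I_p)$, drawn independently of the statistic, Appendix C.3 allows $s=1/(p+1)$. Then (5) bounds the average information by $C\log(ep)/p$.

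### 4.3 Efficiency of the CUSUM-Like Algorithm

Consider the algorithm of [1] with $d=\|\mathbf x\|$ and exact p-values. This is its principal component version with no components retained and unlimited nominal data. As in [1, Theorem 2], write $\alpha=\theta^{1/(1-\theta)}$ with $0<\theta<1$, and use the threshold $\log\beta/(1-\theta)$. With $\Phi$ the standard normal distribution function, let
$$\kappa=\int_0^1\Phi^{-1}(1-u)\log(1/u)\,du\approx0.903.$$

**Theorem 3:** Let $p\to\infty$, and let $\alpha$ be tuned to $(p,\rho)$. Over $\mathcal C_\rho$, this algorithm attains rate

- $(\kappa^2-o(1))V$ if $\rho p/\sqrt{\log p}\to\infty$ and $\rho^4/p\to0$;
- $(1-o(1))V$ if $\rho^4/p\to\infty$.

*Proof:* See Appendix D.

In the first regime, replacing both the statistic and the stopping rule gains at most a factor $\kappa^{-2}+o(1)\approx1.23$. In the second regime it gains nothing to first order.

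## 5 Conclusions

We have bounded the delay of all one-sided schemes built on one fixed summary statistic. For Gaussian mean shifts the bound has the exact order, and above $\rho\asymp\sqrt{\log p}/p$ the norm attains its leading constant. In that range, a substantial gain requires leaving this class of schemes, for example by averaging observations before scoring them or by refitting the statistic during monitoring. Our bounds do not cover such designs. We have not evaluated the absolute constants in Theorem 2, nor the leading constant at or below the transition.

## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1(a).* On each component $(a_1,a_2)$ of the open set $\{G<\hat G\}$, the function $\hat G$ is linear and agrees with $G$ at both ends. Its slope there is positive, since otherwise $G$ would be constant on the component and equal to $\hat G$. Outside these components, $g=\hat g$ almost everywhere.

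Define $q=g/\hat g$ on the components and $q=1$ elsewhere. Then $\int_{a_1}^aq\le a-a_1$ on each component, with equality at $a=a_2$. Hence $q$ is a probability density, and its law $Q$ satisfies $Q([0,a])\le a$. Moreover,
$$D(g\|q)=\int g\log\hat g=\int\hat g\log\hat g=\mathcal I(f).$$

Regard $\Gamma$ as a stopping time of $(u_t)$. One-sidedness gives $\mathbb E_Q\Gamma\ge\beta$. Since $Q$ is absolutely continuous, the bound $J=J_f$ on the conditional delay also holds for $Q$-almost every history.

Put $T=\min\{\Gamma,n\}$ and $A=\mathbb E_QT$. Under $P_k$, let the $u_t$ have density $q$ before time $k$ and density $g$ from time $k$ on. Define a probability measure on pairs of an index and a path by
$$\nu(\{k\}\times B)=A^{-1}P_k(B\cap\{T\ge k\}).$$
Let $N=T-k+1$ and $\Lambda=\sum_{t=k}^T\log\hat g(u_t)$. Then $\mathbb E_\nu N\le J$, and Wald's identity gives $\mathbb E_\nu\Lambda\le\mathcal I(f)J$.

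Let $\psi$ be the geometric mass function on $\{1,2,\dots\}$ with mean $J$. Changing measure,
$$\mathbb E_\nu\big[e^{-\Lambda}\psi(N)\big]\le A^{-1}\,\mathbb E_Q\sum_{k\le T}\psi(T-k+1)\le A^{-1}.$$
Jensen's inequality gives
$$\log A\le\mathbb E_\nu\Lambda-\mathbb E_\nu\log\psi(N)\le\mathcal I(f)J+\log(eJ).$$
Let $n\to\infty$. ∎

*Lemma 1(b).* Let $h^*$ be the nonincreasing rearrangement of $h$. The function $a\mapsto\int_0^ah^*$ is concave and dominates $G$. It therefore dominates $\hat G$, with equality at $a=1$. The Hardy–Littlewood–Pólya majorization inequality gives $\int\phi(\hat g)\le\int\phi(h^*)=\int\phi(h)$. ∎

*Lemma 2.* Let $U_t=\sum_{k\le M}\sum_{j\le t}\exp\big(\sum_{i=j}^t\ell_k(d_i)\big)$. Under $f_0$, the process $U_t-Mt$ is a supermartingale, and $U_\Gamma\ge M\beta$. Optional stopping gives $\mathbb E_0\Gamma\ge\beta$. The rule is monotone, hence one-sided.

Whatever the history, the delay is at most the time needed by the post-change random walk with steps $\ell_k(d_t)$ to reach $\log(M\beta)$. The renewal theorem gives the delay bound. ∎

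## Appendix B: Proof of Theorem 1

*(a)* Let $W=\lfloor s^{-1}\log(1/u)\rfloor$. Write $W_\vartheta$, $\bar W$ and $W_0$ for its laws under $f_\vartheta$, $\bar f$ and $f_0$.

For fixed $\vartheta$, let $g^\circ$ be $g$ averaged over each interval $(e^{-(k+1)s},e^{-ks}]$, and let $G^\circ$ be its distribution function. For $a$ in such an interval,
$$G(a)\le G(e^{-ks})=G^\circ(e^{-ks})\le G^\circ(\min\{1,e^sa\}).$$
Apply Lemma 1(b) with $h(a)=e^sg^\circ(e^sa)\mathbf 1\{a\le e^{-s}\}$ and $\phi(x)=x\log x$. This gives
$$\mathcal I(f_\vartheta)\le s+D(W_\vartheta\|W_0).$$
Averaging over $\vartheta$ and using data processing,
$$\mathbb E\,D(W_\vartheta\|W_0)=D(\bar W\|W_0)+\mathrm{MI}(\vartheta;W)\le\bar K+sH(W).$$

The variational inequality for $D$ gives
$$\tfrac12\mathbb E_{\bar f}\log(1/u)\le\bar K+\log\mathbb E_0u^{-1/2}=\bar K+\log2.$$
Hence $\mathbb EW\le(2\bar K+2)/s$. The geometric law maximizes entropy for a given mean, so $H(W)\le1+\log(1+\mathbb EW)$. These bounds yield (5).

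*(b)* Let $f^*$ be the minimizing mixture. The upper bound follows from (5) with $s=1$ and $\bar f=f^*$, together with Lemma 1(a).

For the lower bound, assume $K^*>0$. Csiszár's inequality [12] states that $D(f\|f_0)\ge D(f\|f^*)+K^*$ for all $f\in\mathcal C$. Hence $\mathbb E_f\log(df^*/df_0)\ge K^*$. Apply Lemma 2 with $d=df^*/df_0$ and $\ell_1=\log d$.

*(c)* Take disjoint sets $A_1,\dots,A_{2n}$ with $\mathbb P_0(A_j)=e^{-j}$. For $1\le i\le n$, let $f_i$ be the equal mixture of $f_0(\cdot\mid A_i)$ and $f_0(\cdot\mid A_{2n+1-i})$. The uniform mixture of the $f_i$ shows that
$$K^*\le n+\tfrac12-\log(2n)\le n.$$
Let $d=j$ on $A_j$ and $d=0$ elsewhere, so that $\mathbb P_0(d\ge j)\le2e^{-j}$ for $j\ge1$. Put
$$e^{\ell_i(d)}=\tfrac14\big(e^i\mathbf 1\{d\ge i\}+e^{2n+1-i}\mathbf 1\{d\ge2n+1-i\}\big).$$
Then $\mathbb E_0e^{\ell_i}\le1$ and $\mathbb E_{f_i}\ell_i\ge n+\frac12-\log4$. Lemma 2 gives
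$$V\ge n+\tfrac12-\log4\ge K^*+\log(n/2)\ge K^*+\log(K^*/2).$$
Finally, $K^*\to\infty$ as $n\to\infty$, by (b). ∎

## Appendix C: Proof of Theorem 2

### C.1 Achievability

Sec. 3.1 gives $V\ge K$. If $\rho\ge1$, then (2) gives $K\ge\rho^2/(8p)\ge R/8$. So let $\rho\le1$ and use the statistic (4).

Each nonzero value of $Y$ has nominal probability
$$a_0=\frac{1-(1-1/(2p))^p}{2p}\ge\frac1{6p}.$$
Some coordinate of $\boldsymbol\mu$ satisfies $|\mu_i|\ge\rho/\sqrt p$. Suppose that $\mu_i>0$; the other case is symmetric. Reflecting coordinate $i$ gives
$$\mathbb P_{\boldsymbol\mu}(Y=2i)=\mathbb E_{\boldsymbol\mu}\big[e^{-2\mu_ix_i}\mathbf 1\{Y=2i-1\}\big]\le e^{-2\mu_iz_p}\,\mathbb P_{\boldsymbol\mu}(Y=2i-1).$$
One of these two probabilities therefore differs from $a_0$ by at least
$$4\Delta:=a_0\tanh(z_p\rho/\sqrt p).$$

Let $D_k=\mathbb P_{\boldsymbol\mu}(Y\ge k)-\mathbb P_0(Y\ge k)$. It follows that $|D_k|\ge2\Delta$ for some $1\le k\le2p$. The probabilities of $\{d\ge k+1\}$ and $\{d\ge-k\}$ change by $D_k/2$ and $-D_k/2$, respectively. Thus one of $4p$ fixed events $\{d\ge j\}$ gains probability at least $\Delta$.

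For these events, put
$$\ell_j=4\Delta\big(\mathbf 1\{d\ge j\}-\mathbb P_0(d\ge j)\big)-2\Delta^2.$$
Hoeffding's lemma gives $\mathbb E_0e^{\ell_j}\le1$, and some $\ell_j$ has post-change mean at least $2\Delta^2$. The increments are bounded, so by Wald's identity the delay bound in Lemma 2 is uniform in $\boldsymbol\mu$. Since $z_p\rho/\sqrt p\le C$, we obtain $V\ge2\Delta^2\ge cR$.

### C.2 Tools and the Main Estimate

Let $\mathbf Z\sim\mathcal N(\mathbf 0,\mathbf I_p)$. For functions on $\mathbb R^p$, the norms $\|\cdot\|_q$ and the entropy $\mathrm{Ent}\,\varphi=\mathbb E\varphi\log\varphi-\mathbb E\varphi\log\mathbb E\varphi$ refer to this law. For $0<r<1$, put
$$T_r\varphi(\mathbf x)=\mathbb E\,\varphi\big(r\mathbf x+\sqrt{1-r^2}\,\mathbf Z\big).$$
We use the following standard results.

- **(G1)** Hypercontractivity [13]: $\|T_r\varphi\|_{q'}\le\|\varphi\|_q$ if $1<q\le q'$ and $r^2(q'-1)\le q-1$.
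- **(G2)** Entropy decay [13]: $\mathrm{Ent}(T_r\varphi)\le r^2\,\mathrm{Ent}\,\varphi$ for $\varphi\ge0$.
- **(G3)** Brascamp–Lieb [14]: the law of $\sigma\mathbf Z$ conditioned on a convex set of positive measure satisfies $\operatorname{Var}F\le\sigma^2\mathbb E\|\nabla F\|^2$.
- **(G4)** Šidák [15]: the Gaussian measure of an intersection of centered slabs is at least the product of their measures.
- **(G5)** Anderson [16]: translating a symmetric convex set does not increase its Gaussian measure.
- **(G6)** [17]: $\mathbb P(\|\mathbf Z\|^2\le(1-\epsilon)p)\le e^{-\epsilon^2p/4}$.

We prove the following estimate. There is an absolute constant $p_0\ge32$ such that, for $p\ge p_0$ and $p^{-1/5}\le\epsilon\le1/2$, every summary statistic admits a shift with $\|\boldsymbol\mu\|\ge\rho$ and
$$\sqrt{\mathcal I(f_{\boldsymbol\mu})}\le(1+C\epsilon)\sqrt K+C\epsilon^{-2}\sqrt R.\tag{8}$$
Throughout the proof, $\sigma^2=\rho^2/((1-\epsilon)p)$.

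### C.3 Strong Shifts: $\rho^2\ge p^{1/4}$

Let $\boldsymbol\mu=\sigma\mathbf Z$ and $s=\sigma^2/(1+\sigma^2)$. For a discrete $W$, put
$$\varphi_k(\mathbf y)=\mathbb P\big(W=k\mid\mathbf x=\sqrt{1+\sigma^2}\,\mathbf y\big).$$
Then $\mathbb P(W=k\mid\boldsymbol\mu)=T_{\sqrt s}\,\varphi_k(\boldsymbol\mu/\sigma)$. Summing (G2) over $k$ gives
$$\mathrm{MI}(\boldsymbol\mu;W)\le s\,\mathrm{MI}(\mathbf x;W)\le sH(W).$$
This step holds for every $\sigma$.

Here $\bar K=\frac p2(\sigma^2-\log(1+\sigma^2))$. Since $(x-\log(1+x))/x^2$ is decreasing, $\bar K\le K/(1-\epsilon)^2$. As in (2), we have $y:=\bar K/s\ge p\sigma^2/4\ge p^{1/4}/4$. Also $1/s\le1+p$. Theorem 1(a) now gives
$$\mathbb E\,\mathcal I(f_{\boldsymbol\mu})\le\bar K\Big(1+\frac{2+\log(3+2p+2y)}{y}\Big)\le(1+C\epsilon)K.$$
By (G6), $\mathbb P(\|\boldsymbol\mu\|<\rho)\le\epsilon$ for large $p$. Since $\mathcal I\ge0$, some shift with $\|\boldsymbol\mu\|\ge\rho$ has $\mathcal I\le(1+C\epsilon)K/(1-\epsilon)$. This proves (8) in this case.

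### C.4 Weak Shifts: $\rho^2<p^{1/4}$

Write $G_{\boldsymbol\mu}$ for the distribution function of $u$ under $f_{\boldsymbol\mu}$. Its gradient in $\boldsymbol\mu$ at the origin is the closed curve
$$\mathbf b(a)=\mathbb E_0[\mathbf x\,\mathbf 1\{u\le a\}],\qquad\mathbf b(0)=\mathbf b(1)=\mathbf 0.$$
We draw $\boldsymbol\mu$ nearly orthogonal to this whole curve. We then show that the nonlinear part of $G_{\boldsymbol\mu}$ hardly depends on the draw.

Define $w(a)=\min\{a,1-a\}^{3/4}$. For $\Delta\in(0,1]$, let
$$\omega_1(\Delta)=\Delta^{0.9},\qquad\omega_2(\Delta)=\Delta\sqrt{\log(e/\Delta)}.$$

**Lemma 3:** Let $\omega\in\{\omega_1,\omega_2\}$. Let $S$ map $[0,1]$ to a normed space, with $S(0)=0$ and $\|S(a)-S(a')\|\le\omega(|a-a'|)$. Define $\tilde S(y)=S(y^8)/y^6$ and $\tilde S(0)=0$. Then $\|\tilde S(y)-\tilde S(y')\|\le C\omega(|y-y'|)$.

*Proof:* Both moduli are increasing and satisfy $\omega(\Delta)\ge\Delta$. For $\lambda\in(0,1]$, both satisfy
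$$\omega(\lambda\Delta)\le\omega(\lambda)\omega(\Delta)\le C\lambda^{0.9}\omega(\Delta).$$
Let $y'<y$ and $\Delta=y-y'$. Cutting $[y'^8,y^8]$ into eight equal pieces gives
$$y^{-6}\|S(y^8)-S(y'^8)\|\le8y^{-6}\omega(y^7\Delta)\le C\omega(\Delta).$$
For $y'>0$, we also have
$$\|S(y'^8)\|\,(y'^{-6}-y^{-6})\le Cy'^{7.2}\cdot6y'^{-7}\Delta\le C\omega(\Delta).$$
Add the two bounds. ∎

**Lemma 4:** There is an absolute constant $C_1\ge1$ with the following property. For each $m=2^n$, $n\ge0$, there is a closed symmetric convex set $\mathcal K$ with $\mathbb P(\mathbf Z\in\mathcal K)\ge e^{-C_1m}$ and
$$|\mathbf z^{\mathrm T}\mathbf b(a)|\le C\omega_2(1/m)\,w(a)\qquad\text{for all }\mathbf z\in\mathcal K,\ a\in[0,1].$$

*Proof:* Let $B$ be an event of nominal probability $\Delta$, and let $\mathbf v$ be a unit vector. Jensen's inequality gives
$$\exp\big(\lambda\,\mathbb E_0[\mathbf v^{\mathrm T}\mathbf x\mid B]\big)\le e^{\lambda^2/2}/\Delta.$$
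Optimizing $\lambda$ shows that $\|\mathbf b(a)-\mathbf b(a')\|\le\sqrt2\,\omega_2(|a-a'|)$. By Lemma 3, the curve $\tilde{\mathbf b}$ has modulus $C_2\omega_2$ for an absolute constant $C_2$.

For each $j\ge1$, let $\mathbf v$ range over the increments of $\tilde{\mathbf b}$ across the $2^j$ dyadic intervals of length $2^{-j}$. Impose the slab conditions
$$|\mathbf z^{\mathrm T}\mathbf v|\le C_2\,\omega_2(2^{-n})\,2^{-|j-n|/2}.$$
A dyadic value of $\tilde{\mathbf b}$ is a sum of at most one increment from each level. By continuity, the conditions therefore imply $|\mathbf z^{\mathrm T}\mathbf b(a)|\le C\omega_2(1/m)a^{3/4}$ for all $a$.

A slab at level $j$ has measure at least $\mathbb P(|Z_1|\le\lambda_j)$, where $\lambda_j=2^{-|j-n|/2}\omega_2(2^{-n})/\omega_2(2^{-j})$. There are two cases.

- If $j=n-k$ with $k\ge0$, then $\lambda_j\ge2^{-3k/2}$. The negative log of the measure is at most $1+2k$.
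- If $j=n+k$ with $k\ge1$, then $\lambda_j\ge2^{k/2}/\sqrt{1+k}\ge1$. The negative log of the measure is at most $2\exp(-2^{k-1}/(1+k))$.

Multiplying by $2^j$ and summing over $j$ gives at most $Cm$. Add the corresponding slabs for the curve $\mathbf b(1-a)$, and apply (G4) to the whole collection. ∎

For the next lemma, let $\pi$ be the law of $\sigma\mathbf Z$ conditioned on $\mathbf Z\in\mathcal K$. Here $\mathcal K$ is any closed symmetric convex set of positive measure. Put
$$\eta=\sigma^2\sqrt p,\qquad L_{\boldsymbol\mu}(\mathbf x)=e^{\boldsymbol\mu^{\mathrm T}\mathbf x-\|\boldsymbol\mu\|^2/2},\qquad\bar L=\mathbb E_\pi L_{\boldsymbol\mu}.$$
For bounded $\varphi$, define the nonlinear part of its shifted mean by
$$F_\varphi(\boldsymbol\mu)=\mathbb E\varphi(\mathbf Z+\boldsymbol\mu)-\mathbb E\varphi(\mathbf Z)-\boldsymbol\mu^{\mathrm T}\mathbb E[\mathbf Z\varphi(\mathbf Z)].$$

**Lemma 5:** Suppose that $\eta$ is below a sufficiently small absolute constant. Then
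$$\|\bar L-1\|_2^2\le\eta^2/2+C\eta^4,\qquad\|\bar L-1\|_3\le C\eta.\tag{9}$$
If $0\le\varphi\le1$ and $\mathbb E\varphi(\mathbf Z)=\Delta$, then
$$(\operatorname{Var}_\pi F_\varphi)^{1/2}\le C\eta p^{-1/4}\Delta^{0.9}.\tag{10}$$

*Proof:* Completing the square and applying (G5) gives $\mathbb E_\pi e^{\mathbf v^{\mathrm T}\boldsymbol\mu}\le e^{\sigma^2\|\mathbf v\|^2/2}$ for every $\mathbf v$. Let $\boldsymbol\mu,\boldsymbol\mu'$ be independent with law $\pi$, and let $0\le\lambda\le2$. Using this bound twice, with a fresh $\mathbf Z$,
$$\begin{aligned}\mathbb Ee^{\lambda\boldsymbol\mu^{\mathrm T}\boldsymbol\mu'}&\le\mathbb Ee^{\lambda^2\sigma^2\|\boldsymbol\mu\|^2/2}=\mathbb Ee^{\lambda\sigma\mathbf Z^{\mathrm T}\boldsymbol\mu}\\&\le(1-\lambda^2\sigma^4)^{-p/2}\le1+\lambda^2\eta^2/2+C\eta^4.\end{aligned}\tag{11}$$
Since $\mathbb E_0L_{\boldsymbol\mu}L_{\boldsymbol\mu'}=e^{\boldsymbol\mu^{\mathrm T}\boldsymbol\mu'}$, the case $\lambda=1$ proves the first part of (9). Also $\bar L-1=T_{1/\sqrt2}(\mathbb E_\pi L_{\sqrt2\boldsymbol\mu}-1)$. Hence (G1) and the case $\lambda=2$ prove the second part.

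Now let $\varphi$ be any bounded function and write $F=F_\varphi$. Apply (G3) to $F$, and then to each of its partial derivatives:
$$\operatorname{Var}_\pi F\le\sigma^2\|\mathbb E_\pi\nabla F\|^2+\sigma^4\,\mathbb E_\pi\|\nabla^2F\|_{\mathrm{HS}}^2.\tag{12}$$

For the second term, $\nabla^2F=\mathbb E[(\mathbf Z\mathbf Z^{\mathrm T}-\mathbf I_p)\varphi(\mathbf Z+\boldsymbol\mu)]$. Bessel's inequality for the Hermite polynomials of degree two gives
$$\mathbb E_\pi\|\nabla^2F\|_{\mathrm{HS}}^2\le2\,\mathbb E_0[\bar L\varphi^2]\le2\|\bar L\|_2\|\varphi\|_4^2\le C\|\varphi\|_4^2.$$

For the first term, fix a unit vector $\mathbf v$, and let $\partial_{\mathbf v}$ denote the directional derivative in $\boldsymbol\mu$. Then
$$\mathbf v^{\mathrm T}\mathbb E_\pi\nabla F=\mathbb E_0[\varphi\Psi],\qquad\Psi=\mathbb E_\pi\partial_{\mathbf v}L_{\boldsymbol\mu}-\mathbf v^{\mathrm T}\mathbf x.$$
Differentiating $\mathbb E_0L_{\boldsymbol\mu}L_{\boldsymbol\mu'}=e^{\boldsymbol\mu^{\mathrm T}\boldsymbol\mu'}$ in both arguments yields
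$$\|\Psi\|_2^2=\mathbb E\Big[e^{\boldsymbol\mu^{\mathrm T}\boldsymbol\mu'}\big(1+(\mathbf v^{\mathrm T}\boldsymbol\mu)(\mathbf v^{\mathrm T}\boldsymbol\mu')\big)\Big]-1\le C(\eta^2+\sigma^2).$$
The inequality uses (11), Cauchy–Schwarz, and $\mathbb E_\pi(\mathbf v^{\mathrm T}\boldsymbol\mu)^2\le\sigma^2$, which follows from (G3) and symmetry.

Substituting both bounds into (12), and using $\sigma^2=\eta/\sqrt p$,
$$\operatorname{Var}_\pi F_\varphi\le C\sigma^2(\eta^2+\sigma^2)\|\varphi\|_4^2\le C\eta^2p^{-1/2}\|\varphi\|_4^2.\tag{13}$$
Finally, $F_\varphi(\boldsymbol\mu)=F_{T_{1/6}\varphi}(6\boldsymbol\mu)$, and $6\boldsymbol\mu$ has a law of the same type with $6\sigma$ in place of $\sigma$. Apply (13) to that law and to $T_{1/6}\varphi$. By (G1),
$$\|T_{1/6}\varphi\|_4\le\|\varphi\|_{13/12}\le\Delta^{12/13}\le\Delta^{0.9},$$
which proves (10). ∎

*Choice of the shift.* We have $\eta\le2p^{-1/4}$, so Lemma 5 applies for large $p$. Let $m$ be the largest power of two with $C_1m\le\epsilon^2p/8$. It exists for large $p$, because $\epsilon^2p\ge p^{3/5}$. Take $\mathcal K$ from Lemma 4 and the corresponding $\pi$. By (G6),
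$$\pi(\|\boldsymbol\mu\|<\rho)\le e^{-\epsilon^2p/4+\epsilon^2p/8}\le1/e.\tag{14}$$

Let $\bar G=\mathbb E_\pi G_{\boldsymbol\mu}$, and write
$$G_{\boldsymbol\mu}(a)=\bar G(a)+\boldsymbol\mu^{\mathrm T}\mathbf b(a)+S_{\boldsymbol\mu}(a).$$
Since $m\asymp\epsilon^2p$, Lemma 4 bounds the linear term, for every $\boldsymbol\mu$ in the support of $\pi$:
$$|\boldsymbol\mu^{\mathrm T}\mathbf b(a)|\le C\sigma\omega_2(1/m)\,w(a)\le C\epsilon^{-2}\sqrt R\,w(a).$$

The remainder $S_{\boldsymbol\mu}$ is continuous and vanishes at $0$ and $1$. Because $\mathbb E_\pi\boldsymbol\mu=\mathbf 0$, its increment over $(a',a]$ is $F_\varphi-\mathbb E_\pi F_\varphi$ with $\varphi(\mathbf x)=\mathbb P(a'<u\le a\mid\mathbf x)$. By (10) and Lemma 3, the map $\tilde S$ has modulus $C\eta p^{-1/4}\omega_1$ in $L^2(\pi)$.

The largest of its $2^j$ dyadic increments at level $j$ thus has $L^2(\pi)$ norm at most $C\eta p^{-1/4}2^{j/2}2^{-0.9j}$. Sum over $j$, and repeat the argument for $S_{\boldsymbol\mu}(1-a)$. We obtain
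$$\mathbb E_\pi\sup_{0<a<1}\frac{S_{\boldsymbol\mu}(a)^2}{w(a)^2}\le C\eta^2p^{-1/2}.$$
By Markov's inequality and (14), some $\boldsymbol\mu$ with $\|\boldsymbol\mu\|\ge\rho$ satisfies
$$G_{\boldsymbol\mu}\le\bar G+\delta w,\qquad\delta=C\eta p^{-1/4}+C\epsilon^{-2}\sqrt R.\tag{15}$$

*Information of this shift.* The density of $\bar G$ is $\bar g(u)=\mathbb E_0[\bar L\mid u]$. By Jensen's inequality, the bounds (9) also hold for $\bar g-1$ in $L^2[0,1]$ and $L^3[0,1]$. Put $h=\bar g+\delta w'$, and note that $w'\in L^3[0,1]$ and $\int w'=0$.

The function $\phi(x)=\frac12(x-1)^2+\frac12|x-1|^3$ is convex on $\mathbb R$. It dominates $x\log x-x+1$ on $[0,\infty)$. Lemma 1(b) and (15) therefore give
$$\mathcal I(f_{\boldsymbol\mu})\le\tfrac12\big(\eta/\sqrt2+C\eta^3+C\delta\big)^2+C(\eta+\delta)^3.$$
Since $\rho^2<p^{1/4}$ and $\epsilon\ge p^{-1/5}$, we have $\eta+\delta\le Cp^{-1/4}$. Hence
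$$\sqrt{\mathcal I(f_{\boldsymbol\mu})}\le(1+Cp^{-1/4})\,\eta/2+C\epsilon^{-2}\sqrt R.$$
By (2), $\eta/2=\rho^2/(2(1-\epsilon)\sqrt p)\le(1+C\epsilon)\sqrt K$. This proves (8).

### C.5 Completion of the Proof

For $p\ge p_0$, taking $\epsilon=1/2$ in (8) proves the upper bound in (6). For $p<p_0$, any shift of length $\rho$ has $\mathcal I\le\rho^2/2\le p_0^3R$.

For (7), put $\epsilon=p^{-1/5}+(R/K)^{1/6}$. If $p\ge p_0$ and $\epsilon\le1/2$, use (8) and $\epsilon^{-2}\sqrt R\le\epsilon\sqrt K$. Otherwise $\epsilon$ is bounded below by an absolute constant, and (7) follows from (6) and $R\le K$.

If $\rho p/\sqrt{\log p}\to\infty$, then $R/K\to0$ by (2). Hence $V/K\to1$.

For the last claim, let $L^\circ$ be the average of $L_{\boldsymbol\mu}$ over the sphere $\|\boldsymbol\mu\|=\rho$. The sub-Gaussian bound for a uniform point on a sphere gives
$$\mathbb E_0(L^\circ)^2=\mathbb Ee^{\boldsymbol\mu^{\mathrm T}\boldsymbol\mu'}\le e^{\rho^4/(2p)},\tag{16}$$
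where $\boldsymbol\mu,\boldsymbol\mu'$ are independent and uniform on that sphere. The norm has the same law under every shift of length $\rho$. For $d=\|\mathbf x\|$, it follows that
$$\mathcal I\le\mathbb E_0L^\circ\log L^\circ\le\log\mathbb E_0(L^\circ)^2\le\rho^4/(2p).$$
This is $o(R)$ when $\rho p/\sqrt{\log p}\to0$, while the statistic (4) attains rate $cR$. ∎

## Appendix D: Proof of Theorem 3

We have $(1-\theta)\log(\alpha/u)=\log(\theta u^{\theta-1})$, and $\theta u^{\theta-1}$ has nominal mean one. The algorithm is therefore the scheme of Lemma 2 with $M=1$. By monotonicity, its worst case is $\|\boldsymbol\mu\|=\rho$.

Let $m=\mathbb E_{\boldsymbol\mu}\log(1/u)$ at such a shift. The algorithm attains rate $\log\theta+(1-\theta)m$ whenever this is positive. If $m>1$, the choice $\theta=1/m$ gives $m-1-\log m$.

First suppose that $\zeta:=\rho^2/\sqrt{2p}\to0$. Put $X=(\|\mathbf x\|^2-p)/\sqrt{2p}$. Then $\mathbb E_0X=0$, $\mathbb E_0X^2=1$ and $\mathbb E_0[L^\circ X]=\zeta$. By (16),
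$$\|L^\circ-1-\zeta X\|_2^2\le e^{\zeta^2}-1-\zeta^2=O(\zeta^4).$$
Consequently,
$$m-1=\mathbb E_0[(L^\circ-1)\log(1/u)]=\zeta\,\mathbb E_0[X\log(1/u)]+O(\zeta^2).$$
The variable $X$ is its own $(1-u)$-quantile. It converges in law to a standard normal and has unit variance, so its quantile function converges to $\Phi^{-1}$ in $L^2[0,1]$. Thus $\mathbb E_0[X\log(1/u)]\to\kappa$, and
$$m-1-\log m=(\kappa^2+o(1))\,\zeta^2/2=(\kappa^2+o(1))K.$$

Next suppose that $\rho^4/p\to\infty$, so that $K\to\infty$ by (2). With $\ell$ as in (3), Markov's inequality gives $u\le e^{-\ell(d)}$. Hence $m\ge K$, and the rate is at least $K-1-\log K=(1-o(1))K$.

In both regimes of the theorem, $V=(1+o(1))K$ by Theorem 2. ∎
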